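# The Minimax Limit of Learning Gaussian Universal Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well the universal features of a Gaussian vector pair can be learned when the sample size is proportional to the dimensions, the dependence has fixed rank, and the marginal covariances are known only through bounds on their eigenvalues. We obtain the exact asymptotic minimax performance for all aspect ratios and all such bounds, including a closed-form threshold below which nothing can be learned. A leave-one-out ridge form of alternating conditional expectations attains the limit. Sample canonical correlation analysis (CCA) is minimax exactly when the permitted condition numbers reach explicit critical values.**

## I. Introduction

When data must be reduced to a few features before the inference task is known, the features should serve many tasks at once. For a Gaussian pair $X\in\mathbb R^{K_X}$, $Y\in\mathbb R^{K_Y}$, Huang, Wornell, and Zheng [1] showed that several versions of this requirement select the dominant canonical variates. Their analysis takes the distribution as given. Yet their reason for seeking features is that samples are scarce.

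This leaves the following question. Given $n$ samples, with $n$ comparable to $K_X$ and $K_Y$, how much of the performance of the ideal features can a learning rule guarantee, and which rule does so?

The minimax risk of CCA is known up to constant factors [2], [3], which cannot locate a threshold. Sharp results are available for one estimator, sample CCA. It finds a canonical correlation $\sigma$ when

$$\sigma^4(n-K_X)(n-K_Y)>K_XK_Y, \tag{1}$$

and its limiting error is known [4]–[6]. Below (1), tests based on the sample canonical correlations cannot detect a single mode reliably [7]. These results do not constrain other methods, which can do better when the covariance structure is known [8]. Invariance does not settle the question either, because the general linear group is not amenable. For the simpler problem of regression on an isotropic design, exact minimaxity of ridge regression is proved in [9].

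We answer the question as follows. Suppose that the eigenvalues of each marginal covariance lie in a known interval $[1/\kappa,1]$. For each of $X$ and $Y$, let $c$ be the limiting ratio of dimension to sample size, and put

$$\epsilon=\min\{1-1/\kappa,\;c\},\qquad \alpha=\frac{(1-\epsilon)^2}{c-\epsilon^2}. \tag{2}$$

Section III gives the exact minimax performance, which is positive if and only if $\sigma^4\alpha_X\alpha_Y>1$. Section IV shows that sample CCA is minimax once $\kappa\ge1/(1-c)$ on both sides, and that it is not minimax for smaller $\kappa$. Thus a small uncertainty about the marginals makes (1) a limit for every method.

## II. High-Dimensional Learning Framework

Let $(X,Y)$ be zero-mean Gaussian. Its canonical dependence matrix (CDM) is

$$B=\Lambda_Y^{-1/2}\Lambda_{YX}\Lambda_X^{-1/2}=\Psi_Y\Sigma\Psi_X^{\mathrm T},$$

where $\Psi_X,\Psi_Y$ have $r$ orthonormal columns and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, with $1>\sigma_1\ge\dots\ge\sigma_r>0$.

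The rows of $\mathbf X$ and $\mathbf Y$ are $n$ independent sample pairs. Throughout, $r$ is fixed and $n\to\infty$, with $K_X/n\to c_X$ and $K_Y/n\to c_Y$ in $(0,\infty)$. We write $\approx$ when a difference tends to zero in probability. We drop the subscripts $X,Y$ when treating one side.

A *learning rule* is any map, possibly randomized, from the samples to matrices $F_X,F_Y$ with $k$ columns. The features are $F_X^{\mathrm T}X$ and $F_Y^{\mathrm T}Y$, and they are evaluated on fresh data.

**Definition 1** (Overlap). Let $\Pi_X$ be the orthogonal projection onto the range of $\Lambda_X^{1/2}F_X$. The *overlap* and *score* of $F_X$ are

$$M_X=\Psi_X^{\mathrm T}\Pi_X\Psi_X,\qquad J_X=\|B\Pi_X\|_{\mathrm F}^2=\operatorname{tr}(\Sigma M_X\Sigma).$$

We define $M_Y,J_Y$ in the same way.

By [1, Eq. (15)], $J_X$ is proportional to the reduction in mean-square error that the features provide for a rotation-invariant random attribute of $Y$. The nonzero canonical correlations of the feature pair are the nonzero singular values of $M_Y^{1/2}\Sigma M_X^{1/2}$.

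**Definition 2.** For $0<\sigma<1$ and $\kappa_X,\kappa_Y\in[1,\infty)$, the class $\mathcal P_n$ consists of the distributions with

$$r=k,\quad \sigma_k\ge\sigma,\quad \kappa_X^{-1}I\preceq\Lambda_X\preceq I,\quad \kappa_Y^{-1}I\preceq\Lambda_Y\preceq I .$$

The limit is described by one scalar function for each side. With $\epsilon$ as in (2), so that $\epsilon^2<c$, let

$$\nu(x)=\frac{x\,\big((1-\epsilon)^2x+1-c\big)}{(c-\epsilon^2)x+c}.$$

For $0<\gamma<1$, the equation $\nu(x)=1/\gamma-1$ is a quadratic with exactly one positive root $x$. Set $\phi(\gamma)=1/(1+x)$ and $\phi(0)=0$. Consider the equations

$$m_X=\phi_X(\sigma^2m_Y),\qquad m_Y=\phi_Y(\sigma^2m_X). \tag{3}$$

**Lemma 1.**

*(a) The function $\phi$ is continuous, strictly increasing, and operator monotone on $[0,1)$.*

*(b) Iterating (3) from $(1,1)$ converges to its largest solution $(m_X(\sigma),m_Y(\sigma))$, which is nondecreasing in $\sigma$. This solution is nonzero if and only if $\sigma^4\alpha_X\alpha_Y>1$, and it is then continuous in $(c_X,c_Y)$.*

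*(c) Let $w(\tau)=(1-\epsilon\tau)^2/c-(1-\tau)^2$. For $x>0$ we have $\nu(x)=\max_\tau\{xw(\tau)-\tau^2\}$, and the unique maximizer satisfies*

$$\tau=\frac{(c-\epsilon)x}{(c-\epsilon^2)x+c}\in[0,1),\qquad \frac{c\,\nu(x)}{x}=1-c+(c-\epsilon)\tau. \tag{4}$$

*Proof.* Put $\beta_1=(c-\epsilon)^2/(c-\epsilon^2)^2$ and $\beta_2=c/(c-\epsilon^2)$. The equation $\nu(x)=z$, for $z>0$, reads

$$x=\alpha^{-1}\Big(z+\frac{\beta_1x}{x+\beta_2}\Big).$$

Iterating it from $x=0$ exhibits the positive root $x(z)$ as a limit of concave, operator monotone functions of $z$. Also $z/\alpha\le x(z)\le(z+\beta_1)/\alpha$. Since matrix inversion reverses order and $x(z)$ is injective, (a) follows.

The first sentence of (b) follows from monotonicity. In the variable $x=1/m_X-1$, two steps of (3) give a concave increasing map. This map is positive at $0$ and has slope $1/(\sigma^4\alpha_X\alpha_Y)$ at infinity. It has a fixed point exactly when that slope is below one. It then crosses the diagonal exactly once, which gives continuity.

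Part (c) is the maximization of a strictly concave quadratic. □

## III. Minimax Universal Features

Our main result is the following.

**Theorem 1.** *For all $c_X,c_Y,\kappa_X,\kappa_Y,k$, and $\sigma$,*

$$\lim_{n\to\infty}\ \sup_{\text{rules}}\ \inf_{P\in\mathcal P_n}\mathbb E\,J_X=k\sigma^2m_X(\sigma),$$

*and likewise for $J_Y$. In particular, the limit is positive if and only if $\sigma^4\alpha_X\alpha_Y>1$.*

*Put $\tilde\sigma=\sigma\sqrt{m_X(\sigma)m_Y(\sigma)}$. The corresponding limits for the Ky Fan norm of the CDM of the feature pair, its mutual information, and its Wyner common information are*

$$k\tilde\sigma,\qquad -\frac k2\ln(1-\tilde\sigma^2),\qquad \frac k2\ln\frac{1+\tilde\sigma}{1-\tilde\sigma}.$$

*One rule attains all these limits.*

*Proof.* Theorem 2 below, with $r=k$ and $\Sigma=\sigma I$, gives a prior on $\mathcal P_n$ under which every rule has $M_X\preceq(m_X+o_P(1))I$, and likewise for $Y$. Under this prior all the criteria are bounded. Theorem 3 gives one rule with the reverse inequalities along every sequence in $\mathcal P_n$. This settles $J_X$ and $J_Y$.

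The other three criteria are sums of continuous, nonnegative, increasing functions of the singular values of $M_Y^{1/2}\Sigma M_X^{1/2}$; see [10] for common information. The same two theorems therefore settle them too. □

### A. A Least Favorable Ensemble

Fix any $\Sigma$. Draw $\Psi_X,\Psi_Y$ independently and uniformly, and set

$$\Lambda_X=I-\epsilon_X\Psi_X\Psi_X^{\mathrm T},\qquad \Lambda_Y=I-\epsilon_Y\Psi_Y\Psi_Y^{\mathrm T},\qquad B=\Psi_Y\Sigma\Psi_X^{\mathrm T}. \tag{5}$$

The dependence is hidden in directions of reduced variance. Related priors were used by Kiefer and Schwartz [11] to prove admissibility of invariant tests.

The proof derives equations of the kind obtained by the replica method in [12]. It uses a vanishing amount of side information, as in [13], and two known facts.

**Lemma 2.**

*(a) ([14]) Let a bounded random vector $\psi$ be observed as $\sqrt\eta\,\psi$ plus standard Gaussian noise, and let $C$ be its posterior covariance. Then $\frac{d}{d\eta}\mathbb E\operatorname{tr}C=-\mathbb E\operatorname{tr}C^2$.*

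*(b) ([15]) For standard Gaussian $\xi$ and a smooth vector field $f$,*

$$\mathbb E\big(\xi^{\mathrm T}f(\xi)-\operatorname{div}f(\xi)\big)^2\le\mathbb E|f(\xi)|^2+\mathbb E\|\nabla f(\xi)\|_{\mathrm F}^2 .$$

**Theorem 2.** *Under (5), for any fixed $k$, every learning rule satisfies*

$$M_X\preceq\operatorname{diag}\big(m_X(\sigma_1),\dots,m_X(\sigma_r)\big)+o_P(1)I,$$

*and likewise for $Y$.*

*Proof.* Put $\ell=1-\epsilon$ and $\Psi=\operatorname{diag}(\Psi_X,\Psi_Y)$, with columns $\psi_1,\dots,\psi_{2r}$. Let

$$\Lambda_0=\begin{bmatrix}\ell_XI&\sqrt{\ell_X\ell_Y}\,\Sigma\\ \sqrt{\ell_X\ell_Y}\,\Sigma&\ell_YI\end{bmatrix},\qquad \Omega=I-\Lambda_0^{-1}.$$

The joint covariance is $I+\Psi(\Lambda_0-I)\Psi^{\mathrm T}$, and its inverse is $I-\Psi\Omega\Psi^{\mathrm T}$. Let $\mathbf Z=[\mathbf X\ \mathbf Y]$ and $S=\mathbf Z^{\mathrm T}\mathbf Z/n$. Every moment of $\|S\|$ is bounded.

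*Step 1: Side information.* Give the learner also $W$, which is $\sqrt\eta\,\Psi$ plus standard Gaussian noise. The posterior density relative to the prior is proportional to $e^{\mathcal H}$, where

$$\mathcal H=\tfrac n2\operatorname{tr}(\Omega\Psi^{\mathrm T}S\Psi)+\sqrt\eta\operatorname{tr}(W^{\mathrm T}\Psi).$$

Write $\langle\cdot\rangle$ for posterior expectation, $\bar\Psi=\langle\Psi\rangle$, and $\Psi^*$ for the true value. Let $C$ be the posterior covariance of the entries of $\Psi$.

Since $\operatorname{tr}C\le2r$, Lemma 2(a), applied given $\mathbf Z$, provides $\eta\le\sqrt n$ with $\mathbb E\|C\|^2\le2r/\sqrt n$. Fix this $\eta$. For any vector $g$ of norm $O_P(1)$ determined by the observations, we then have

$$\langle|g^{\mathrm T}(\Psi-\bar\Psi)|^2\rangle\approx0,\qquad g^{\mathrm T}\Psi^*\approx g^{\mathrm T}\bar\Psi. \tag{6}$$

The second statement holds because $\Psi^*$ is a draw from the posterior. For the same reason, the law of large numbers for $\Psi^{*\mathrm T}S\Psi^*$ gives

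$$\langle\|\Psi^{\mathrm T}S\Psi-\Lambda_0\|^2\rangle\approx0. \tag{7}$$

Define $R=\bar\Psi^{\mathrm T}\bar\Psi=\operatorname{diag}(R_X,R_Y)$ and $Q=\bar\Psi^{\mathrm T}S\bar\Psi$.

*Step 2: Integration by parts in the parameter.* For $a,b\le K_X$, let $\partial_{ab}$ differentiate along the rotation of $\Psi$ generated by $e_ae_b^{\mathrm T}-e_be_a^{\mathrm T}$. The prior is rotation invariant, so $\langle\partial_{ab}f+f\,\partial_{ab}\mathcal H\rangle=0$ for smooth $f$.

Take $f=\bar\Psi_{aj}\Psi_{bi}$ with $i,j\le r$, and sum over $a,b$. The first term sums to $-(K_X-1)\bar\psi_j^{\mathrm T}\psi_i$. The second sums to the derivative of $\mathcal H$ in the direction $\bar\psi_je_i^{\mathrm T}-\psi_i\bar\psi_j^{\mathrm T}\Psi$. The contribution of $W$ is $O_P(n^{3/4})$. Dividing by $n$ gives

$$c_XR_{ij}\approx(\Omega Q)_{ij}-\big\langle\bar\Psi^{\mathrm T}\Psi\,\Omega\,\Psi^{\mathrm T}S\Psi\big\rangle_{ji}.$$

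By (6) and (7), the last bracket is $\approx(R(\Lambda_0-I))_{ji}=-\epsilon_XR_{ij}$. The same argument applies to $Y$, so

$$(\Omega Q)_{XX}\approx(c_X-\epsilon_X)R_X,\qquad(\Omega Q)_{YY}\approx(c_Y-\epsilon_Y)R_Y. \tag{8}$$

*Step 3: Integration by parts in the data.* Fix $i,j\le2r$. Put

$$P^\perp=I-\Psi^*\Psi^{*\mathrm T},\qquad z=\mathbf Z\psi_i^*,\qquad \xi=P^\perp\mathbf Z^{\mathrm T}z/|z|.$$

Given $\Psi^*$, $W$, and $\mathbf Z-z\xi^{\mathrm T}/|z|$, the vector $\xi$ is standard Gaussian on the range of $P^\perp$.

Let $f(\xi)=n^{-1}|z|\,P^\perp\bar\psi_j$, so that $\xi^{\mathrm T}f=\bar\psi_j^{\mathrm T}P^\perp S\psi_i^*$. Differentiating the posterior gives $\nabla f=P^\perp EP^\perp$, where

$$E=\big\langle(\psi_j-\bar\psi_j)(\Psi\zeta)^{\mathrm T}\big\rangle,\qquad \zeta=\Omega\Psi^{\mathrm T}S\psi_i^* .$$

By Cauchy–Schwarz, $\|E\|_{\mathrm F}^2\le\|C\|\,\|\Omega\|^2\|S\|^2$, whose mean tends to zero. Also $\mathbb E|f|^2\to0$. Lemma 2(b) and then (6) give

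$$\xi^{\mathrm T}f\approx\operatorname{tr}(P^\perp E)\approx\operatorname{tr}E=\big\langle(I-\bar\Psi^{\mathrm T}\Psi)\zeta\big\rangle_j\approx\big((I-R)\Omega Q\big)_{ji}.$$

On the other hand, (6) and $\Psi^{*\mathrm T}S\Psi^*\approx\Lambda_0$ give $\xi^{\mathrm T}f\approx(Q-R\Lambda_0)_{ji}$. Hence

$$Q\approx R\Lambda_0+(I-R)\Omega Q. \tag{9}$$

*Step 4: Solving the equations.* The pair $(R,Q)$ is tight. It therefore approaches, in probability, the set of exact solutions of (8)–(9) with $Q$ symmetric and $0\preceq R\preceq I$ block diagonal. Consider such a solution.

Suppose $Rv=v$ for a unit vector $v$ in one block. Then (9) gives $Qv=\Lambda_0v$, so $v^{\mathrm T}\Omega Qv=-\epsilon$. This contradicts (8). Thus $R\prec I$.

Put $H=R(I-R)^{-1}$ and $V=(\Lambda_0^{-1}+H)^{-1}$. Equation (9) says $Q=\Lambda_0-V$. Substituting (8) in the $XX$ block of (9) gives

$$V_{XX}=(I+H_X)^{-2}\big(\ell_XI+(1-c_X)H_X\big).$$

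On each side define $\bar M=\ell H(I+\ell H)^{-1}=\ell R(I-\epsilon R)^{-1}$. The matrix $V$ is the posterior covariance of an $\mathtt N(0,\Lambda_0)$ vector observed with precision $H$. Conditioning first on the observation of the $Y$ block gives

$$V_{XX}^{-1}=H_X+\ell_X^{-1}(I-\Gamma)^{-1},\qquad \Gamma=\Sigma\bar M_Y\Sigma .$$

Comparing the two formulas shows that $\Gamma$ is a function of $H_X$. Their corresponding eigenvalues $\gamma,h$ satisfy

$$\frac{\gamma}{1-\gamma}=\frac{h\,(c-\epsilon^2+c\ell h)}{\ell+(1-c)h}.$$

The denominator is positive because $V\succ0$. So either $h=\gamma=0$, or $\gamma>0$ and $1/\gamma-1=\nu(1/(\ell h))$. Therefore

$$\bar M_X=\phi_X(\Sigma\bar M_Y\Sigma),\qquad \bar M_Y=\phi_Y(\Sigma\bar M_X\Sigma).$$

Starting from $\bar M_X,\bar M_Y\preceq I$ and iterating, Lemma 1 gives $\bar M_X\preceq\operatorname{diag}(m_X(\sigma_i))$.

*Step 5: Arbitrary rules.* We may take $F_X$ to have orthonormal columns. By (6),

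$$U:=\Psi_X^{*\mathrm T}F_XF_X^{\mathrm T}\Psi_X^*\approx\bar\Psi_X^{\mathrm T}F_XF_X^{\mathrm T}\bar\Psi_X\preceq R_X.$$

Under (5), $M_X=\ell U(I-\epsilon U)^{-1}$. This function of $U$ is continuous and operator monotone, and its value at $R_X$ is $\bar M_X$. Step 4 completes the proof. □

### B. Leave-One-Out Alternating Regression

We attain the bound with a variant of alternating conditional expectations [16]. Each regression has a ridge penalty, as in [17]. We also remove the trace of each smoothing matrix, as in orthogonal message passing [18], [19]. Asymptotically, this replaces fitted values by leave-one-out predictions.

Let $\tilde{\mathbf X}=\mathbf X\Lambda_X^{-1/2}$ and $\tilde S=\tilde{\mathbf X}^{\mathrm T}\tilde{\mathbf X}/n$. For $v\in\mathbb R^n$ write $|v|_n^2=|v|^2/n$. Given $\mu\ge0$, set

$$D=\Lambda_X(\Lambda_X+\mu I)^{-1},\quad \theta=1-\frac{\operatorname{tr}D}{n},\quad \omega=\frac{\operatorname{tr}D^2}{n-\operatorname{tr}D^2},\quad \lambda=\mu\theta.$$

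The ridge regression map in normalized coordinates, and its traceless smoothing matrix, are

$$A=\Lambda_X^{1/2}(\mathbf X^{\mathrm T}\mathbf X+n\lambda I)^{-1}\mathbf X^{\mathrm T},\qquad L_X=\frac{\tilde{\mathbf X}A-hI}{1-h},\quad h=\frac{\operatorname{tr}(\tilde{\mathbf X}A)}{n}.$$

We assume either that $\mu=0$ and $c<1$, or that $\mu>0$, $\kappa^{-1}I\preceq\Lambda_X\preceq I$, and $\theta$ is bounded below by a positive constant. The next lemma collects the standard asymptotics of ridge regression.

**Lemma 3.** *We have $1-h\approx\theta$ and $\|A\|_{\mathrm F}^2\approx\|L_X\|_{\mathrm F}^2/n\approx\omega$. For deterministic vectors $a,b$ of bounded norm,*

$$b^{\mathrm T}A\tilde{\mathbf X}a\approx\tfrac1n b^{\mathrm T}\tilde{\mathbf X}^{\mathrm T}L_X\tilde{\mathbf X}a\approx b^{\mathrm T}Da,$$

$$|A\tilde{\mathbf X}a|^2\approx|L_X\tilde{\mathbf X}a|_n^2\approx|Da|^2+\omega|(I-D)a|^2 .$$

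*Moreover, $\sqrt n\|A\|$ and $\|L_X\|$ are bounded with probability tending to one.*

*Proof.* Let $N=\lambda\Lambda_X^{-1}$ and $G=(\tilde S+N)^{-1}$, so that $A=G\tilde{\mathbf X}^{\mathrm T}/n$.

Suppose $\mu>0$. By [20], for $(y,z)$ near $(1,0)$, the matrix $(y\tilde S+N+zI)^{-1}$ may be replaced by $((\vartheta+z)I+N)^{-1}$ in its trace against any deterministic matrix of bounded nuclear norm. Here $\vartheta>0$ solves

$$1/\vartheta=1/y+n^{-1}\operatorname{tr}((\vartheta+z)I+N)^{-1}.$$

At $(1,0)$ we have $\vartheta=\theta$, $\partial_z\vartheta=\omega$, and $\partial_y\vartheta=\theta^2(1+\omega)$. Quadratic forms of the inverse are convex in $(y,z)$, so the replacement may be differentiated. This gives the replacements

$$G\to D/\theta,\qquad G^2\to(1+\omega)D^2/\theta^2,\qquad G\tilde SG\to(1+\omega)D^2.$$

For $\mu=0$ these are the usual limits for an inverse Wishart matrix.

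Now use $DN=\theta(I-D)$ and substitute in the identities

$$A\tilde{\mathbf X}=I-GN,\qquad (I-\tilde{\mathbf X}A)\tilde{\mathbf X}=\tilde{\mathbf X}GN,\qquad \tilde SGN=N-NGN,$$

$$nAA^{\mathrm T}=G\tilde SG,\qquad \operatorname{tr}\big((\tilde{\mathbf X}A)^2\big)=\operatorname{tr}(I-GN-G\tilde SGN).$$

The norm bounds follow from $G\tilde SG\preceq G$ and $0\preceq\tilde{\mathbf X}A\preceq I$. □

The penalty $\lambda$ can be learned. For $\mu>0$, the function $z\mapsto\frac{\mu}{n}\operatorname{tr}(\mathbf X\mathbf X^{\mathrm T}/n+zI)^{-1}$ equals $(1-h)/\theta\approx1$ at $z=\lambda$. Its slope near $\lambda$ is negative and bounded away from zero with high probability. So the point where it equals one is $\lambda+o_P(1)$. Using that point changes $\sqrt nA$ and $L_X$ by $o_P(1)$ in norm, and we ignore the distinction.

The next lemma lets us reuse the same samples in successive regressions. Its proof is the conditioning argument used in [19].

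**Lemma 4.** *Let $P$ project onto a subspace of $\mathbb R^n$ of bounded dimension, and let $O$ be uniform among orthogonal matrices fixing that subspace pointwise. Let $g,g'$ be deterministic vectors and $C_1,\dots,C_m$ deterministic traceless matrices, all of bounded norm, with $m$ fixed. Suppose $O_0,\dots,O_m$ alternate between $O$ and $O^{\mathrm T}$. Then replacing every $O_i$ by $P$ changes*

$$g^{\mathrm T}O_0C_1O_1\cdots C_mO_m\,g' \tag{10}$$

*by $o_P(1)$.*

*Proof.* Write $O=P+O'$, where $O'$ is uniform on the orthogonal complement, and expand. Each term containing $O'$ splits at its factors $P$ into a bounded sum of products of bounded scalars. In each product, some scalar has the form (10) with $O'$ in place of $O$. It suffices to show that such a scalar is $o_P(1)$.

Evaluate it from the right, revealing $O'$ in one new direction at each step. A unit input orthogonal to the revealed directions is sent to a unit vector $f$ that is uniform on the complement of their images. The next input is a bounded multiple of $C_if$. It is asymptotically orthogonal to $f$ because $C_i$ is traceless. It is asymptotically orthogonal to the earlier revealed directions because $f$ is uniform given them.

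By induction, every output is a bounded multiple of a fresh uniform vector, up to $o_P(1)$. The last output is therefore asymptotically orthogonal to $g$. □

Define $L_Y$ in the same way as $L_X$, and put

$$T=L_YL_X,\qquad \mathbf X_0=\tilde{\mathbf X}\Psi_X,\qquad \mathbf Y_0=\tilde{\mathbf Y}\Psi_Y.$$

The *signal* of an input $v$ to $L_X$ is $\mathbf X_0^{\mathrm T}v/n$. The signal of an input $u$ to $L_Y$ is $\mathbf Y_0^{\mathrm T}u/n$.

**Lemma 5.** *Let $v$ be a fixed linear combination of vectors $T^jv_0$, where each $v_0$ is a column of $\mathbf X_0$ or an independent standard Gaussian vector. Let $b$ be its signal, $a=\Psi_Xb$, and $u=L_Xv$. Then*

$$\Psi_X^{\mathrm T}Av\approx\Psi_X^{\mathrm T}Da,\qquad \mathbf Y_0^{\mathrm T}u/n\approx\Sigma\Psi_X^{\mathrm T}Da,$$

$$|Av|^2\approx|u|_n^2\approx|Da|^2+\omega\big(|(I-D)a|^2+|v|_n^2-|a|^2\big).$$

*The same statements hold with $X,Y$ exchanged and $u$ as the input.*

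*Proof.* Given $\mathbf X_0$ and $\mathbf Y$, the remaining part of $\tilde{\mathbf X}$ is standard Gaussian. So the law of the data is unchanged if $\mathbf X$ is replaced by $O\mathbf X$, with $O$ as in Lemma 4 fixing the columns of $\mathbf X_0$. This replaces $L_X$ by $OL_XO^{\mathrm T}$ and $A$ by $AO^{\mathrm T}$.

Let $C^\circ$ be the traceless part of either $L_X^2$ or $nA^{\mathrm T}A$. Lemma 4, applied given everything except $O$, yields

$$\Psi_X^{\mathrm T}Av\approx\Psi_X^{\mathrm T}APv,\qquad \tfrac1n\mathbf Y_0^{\mathrm T}L_Xv\approx\tfrac1n\mathbf Y_0^{\mathrm T}PL_XPv,\qquad \tfrac1nv^{\mathrm T}C^\circ v\approx\tfrac1nv^{\mathrm T}PC^\circ Pv.$$

Indeed, in each case the two sides coincide once every $O$ is replaced by $P$.

In the norm $|\cdot|_n$, we have $Pv\approx\tilde{\mathbf X}a$ and $P\mathbf Y_0\approx\mathbf X_0\Sigma$. Lemma 3 applies because $a$ lies in a deterministic subspace of dimension $r$, and it gives the claims. The argument for $Y$ is identical. □

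These statements are linear or quadratic in $v$, so they hold uniformly over bounded coefficients of the linear combination.

**Theorem 3.** *There is a rule such that, along every sequence $P_n\in\mathcal P_n$,*

$$M_X\succeq(m_X(\sigma)-o_P(1))I,\qquad M_Y\succeq(m_Y(\sigma)-o_P(1))I.$$

*Any fixed accuracy is attained by a rule running in polynomial time.*

*Proof.* We may assume $\sigma^4\alpha_X\alpha_Y>1$. On each side put $x=1/m-1$ and $\nu=\nu(x)>0$. Equations (3) become

$$1+\nu_X=(1+x_Y)/\sigma^2,\qquad 1+\nu_Y=(1+x_X)/\sigma^2. \tag{11}$$

Take $\tau$ from (4), and set

$$t=1-\tau,\qquad t'=\frac{t}{1-\epsilon\tau},\qquad \mu=\frac{(1-\epsilon)\tau}{t},\qquad w=w(\tau).$$

The eigenvalues of $D$ lie in $[t,t']$. If $\epsilon=c$, this holds because $\mu=0$ and $t=t'=1$. Otherwise it follows from $(1-\epsilon)I\preceq\Lambda\preceq I$.

By (4), $1-ct'=c\nu/(x(1-\epsilon\tau))>0$. Hence $\theta$ is bounded below, and $\omega\le\bar\omega+o(1)$, where

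$$\bar\omega=\frac{ct'^2}{1-ct'^2}=\frac{t^2}{w},\qquad xt^2=\bar\omega(\nu+\tau^2).$$

The last identity is Lemma 1(c).

*Step 1: Each regression preserves the optimal accuracy.* We claim that

$$d^2+\bar\omega\big((1-d)^2+\nu\big)\le(1+x)(2td-t^2)\quad\text{for }d\in[t,t']. \tag{12}$$

With $d=t+\Delta$, the left side minus the right is $\Delta\,[(1+\bar\omega)\Delta-2(\bar\omega\tau+xt)]$. We have $0\le\Delta\le\epsilon\tau t'$ and $\epsilon\le c$, so

$$(1+\bar\omega)\Delta\le\frac{\bar\omega\epsilon\tau}{ct'}\le\frac{\bar\omega\tau}{t}=\bar\omega\tau+\frac{\bar\omega\tau^2}{t}\le\bar\omega\tau+xt.$$

This proves (12).

Let $a$ be a unit vector in the range of $\Psi_X$. Average (12) over the spectral measure of $D$ at $a$, and use $2t\,a^{\mathrm T}Da-t^2\le(a^{\mathrm T}Da)^2\le|\Psi_X^{\mathrm T}Da|^2$. By homogeneity and Lemma 5, up to $o_P(1)$,

$$|v|_n^2\le(1+\nu_X)|b|^2\quad\Longrightarrow\quad|Av|^2\approx|u|_n^2\le(1+x_X)\,|\Psi_X^{\mathrm T}Av|^2. \tag{13}$$

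The signal of $u$ has length at least $\sigma|\Psi_X^{\mathrm T}Av|\ge\sigma t_X|b|$, again up to $o_P(1)$. By (11), $u$ then satisfies the hypothesis of (13) for the $Y$ side.

The hypothesis holds for $v=\mathbf X_0b_0$, for any $b_0\in\mathbb R^k$. By induction it holds for $v=T^j\mathbf X_0b_0$, for each fixed $j$. Thus every such $v$ satisfies, up to $o_P(1)$,

$$|\Psi_X^{\mathrm T}Av|^2\ge m_X|Av|^2,\qquad |Av|\ge t_X(\sigma^2t_Xt_Y)^j|b_0|. \tag{14}$$

*Step 2: Removing the unknown starting point.* By Lemma 1(c) and (11), $w_Xx_X\ge\nu_X>x_Y/\sigma^2$, and symmetrically for $Y$. Hence

$$\varrho:=\frac{\bar\omega_X\bar\omega_Y}{(\sigma^2t_Xt_Y)^2}=\frac1{\sigma^4w_Xw_Y}<1.$$

An independent Gaussian vector $g$ has signal $\approx0$. Lemma 5 and concentration of Gaussian quadratic forms give

$$\|T^j\|_{\mathrm F}^2/n\approx|T^jg|_n^2\approx(\omega_X\omega_Y)^j.$$

Let $\mathcal V$ be the span of the top $\lceil\varrho^{j/2}n\rceil$ left singular vectors of $T^j$. The remaining singular values are at most $\varrho^{j/4}(\sigma^2t_Xt_Y)^j+o_P(1)$.

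By (14), each vector $AT^j\mathbf X_0b_0$ is therefore within relative distance $O(\varrho^{j/4})+o_P(1)$ of $A\mathcal V$. The implied constant does not depend on $j$. These vectors form a space of dimension $k$, the number of columns of $\Psi_X$. Hence the space of weights

$$\mathcal F_X=(\mathbf X^{\mathrm T}\mathbf X+n\lambda I)^{-1}\mathbf X^{\mathrm T}\mathcal V$$

has overlap at least $(m_X-O(\varrho^{j/4})-o_P(1))I$. This space is computed from the data alone. Construct $\mathcal F_Y$ symmetrically.

*Step 3: Reducing to $k$ features.* Hold out a fraction $\eta$ of the samples. Carry out Steps 1–2 on the rest, with each $c$ replaced by $c/(1-\eta)$. Then apply sample CCA to the held-out data restricted to $\mathcal F_X,\mathcal F_Y$.

Let $\Pi'_X,\Pi'_Y$ be the projections of Definition 1 for these two spaces. The restricted CDM is $\Pi'_YB\Pi'_X$. For small $\eta$ and large $j$, it has rank $k$ and its $k$th singular value is bounded below. Its right singular space is the range of $\Pi'_X\Psi_X$, which has the same overlap as $\mathcal F_X$.

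The restricted dimensions are at most $\lceil\varrho^{j/2}n\rceil$. So the normalized held-out sample covariance has error $O(\varrho^{j/4}/\sqrt\eta)$ in operator norm with high probability. By singular subspace perturbation [21], sample CCA finds both singular spaces to the same order of accuracy.

Choose $\eta$ small, using the continuity in Lemma 1(b), and then choose $j$ large. This attains any fixed accuracy uniformly over $\mathcal P_n$, since the sequence $P_n$ was arbitrary. Letting $\eta\to0$ and $j\to\infty$ sufficiently slowly gives a single rule. □

## IV. Connection to Sample CCA

Suppose $c_X+c_Y<1$. When $\kappa\ge1/(1-c)$ on both sides, (2) gives $\epsilon=c$, $\alpha=\alpha^\circ:=(1-c)/c$, and $\nu(x)=\alpha^\circ x$. The solution of (3) no longer depends on $\kappa$, and we denote it by $m^\circ$. With $\delta=1/(\alpha_X^\circ\alpha_Y^\circ)<1$, it vanishes for $\sigma^4\le\delta$. Otherwise (11) is linear and gives

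$$\frac1{m_X^\circ(\sigma)}=1+\frac{(1-\sigma^2)(1+\alpha_Y^\circ\sigma^2)}{\alpha_X^\circ\alpha_Y^\circ\sigma^4-1}.$$

We use one known fact about the sample canonical correlations $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$. Set $\sigma_l=0$ for $l>r$.

**Lemma 6** ([4], [5])**.** *For fixed $\Sigma$ and $l$, put $s=\max\{\sigma_l^2,\sqrt\delta\}$. Then*

$$\hat\sigma_l^2\approx s\,(1-c_X+c_X/s)(1-c_Y+c_Y/s).$$

The limit (15) below is the fresh-data form of the angles computed in [6]. We include a short derivation that allows repeated correlations. The new assertions are (a) and (b).

**Theorem 4.** *Fix $\Sigma$ and $k\le r$ with $\sigma_k>\sigma_{k+1}$. For arbitrary marginal covariances, the top $k$ features of sample CCA satisfy*

$$J_X\approx\sum_{i=1}^k\sigma_i^2\,m_X^\circ(\sigma_i). \tag{15}$$

*Consider the distributions with this $\Sigma$ and the marginal bounds of Definition 2.*

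*(a) If $\kappa_X\ge1/(1-c_X)$ and $\kappa_Y\ge1/(1-c_Y)$, sample CCA is asymptotically minimax for $J_X$ and $J_Y$. The same holds when the marginals are unrestricted.*

*(b) Suppose either inequality fails, $k=r$, $\Sigma=\sigma I$, and $\sigma^4\alpha_X\alpha_Y>1$. Then the minimax limits of $J_X$ and $J_Y$ strictly exceed those of sample CCA.*

*Proof.* The law of $J_X$ for sample CCA does not depend on the marginals or the canonical directions. Since $\Sigma M_X\Sigma$ has rank at most $k$, Theorem 2 with $\epsilon=c$ gives the upper bound in (15). It gives the same bound on the worst-case expected score of any rule. So (a) follows once we prove the lower bound.

Take $\mu=0$ on both sides. Then $D=I$ and $\omega\to1/\alpha^\circ$, whatever the marginals. For each $i\le k$ with $s_i:=\sigma_i^2>\sqrt\delta$, put

$$v_i=s_i^{-j}T^j\mathbf X_0e_i.$$

By Lemma 5, $\Psi_X^{\mathrm T}Av_i\approx e_i$. The induction leading to (14), now with $\sigma=\sigma_i$, gives $|Av_i|^2\le1/m_X^\circ(\sigma_i)+o_P(1)$.

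The vector $(T-s_iI)\mathbf X_0e_i$ has signal $\approx0$. Lemma 5 therefore also gives

$$|(T-s_iI)v_i|_n=O\big((\sqrt\delta/s_i)^j\big)+o_P(1). \tag{16}$$

The space $\mathbb R^n$ splits orthogonally into the planes spanned by pairs of sample canonical variates, and common eigenlines of $L_X,L_Y$. On those lines, $T$ acts as $-1/\alpha_X^\circ$, $-1/\alpha_Y^\circ$, or $\delta$, up to $o(1)$. On the $l$th plane, again up to $o(1)$,

$$\det T=\delta,\qquad \operatorname{tr}T=\frac{\hat\sigma_l^2-c_X-c_Y+2c_Xc_Y}{(1-c_X)(1-c_Y)}.$$

Let $s=\max\{\sigma_{k+1}^2,\sqrt\delta\}<s_i$. By Lemma 6, for all $l>k$ this trace is at most $s+\delta/s+o_P(1)$. Hence on those planes

$$\det(T-s_iI)\ge s_i\,(s_i+\delta/s_i-s-\delta/s)-o_P(1),$$

which is bounded away from zero.

So $T-s_iI$ has a bounded inverse on the complement of the first $k$ planes. By (16), $v_i$ is arbitrarily close to the sum of those planes when $j$ is large. The map $A$ sends that sum into the span of the normalized top $k$ sample canonical weights. Therefore $(M_X)_{ii}\ge m_X^\circ(\sigma_i)-o_P(1)$, which proves (15) and (a).

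For (b), compare with $\tau=0$ in Lemma 1(c). This gives $\nu(x)\ge\alpha^\circ x$, with strict inequality when $\epsilon<c$. So each $\phi$ is at least its counterpart for $\epsilon=c$, and on one side it is strictly larger on $(0,1)$. Both functions are strictly increasing and the solution of (3) is positive. Hence $m_X>m_X^\circ$ and $m_Y>m_Y^\circ$, and Theorem 3 applies. □

For unequal correlations and smaller $\kappa$, Theorem 2 still bounds every mode separately. We have not shown that all those bounds can be attained at once. Theorem 1 gives the exact worst case over $\sigma_k\ge\sigma$.

**Example 1.** *Let $K_X=K_Y=n/2$ and $\kappa_X=\kappa_Y=\kappa$. With known marginals ($\kappa=1$), useful features can be learned exactly when $\sigma^2>1/2$. With $\kappa=5/4$, the threshold rises to $23/32$. With $\kappa=2$, no rule guarantees a positive limiting score for any $\sigma<1$, even if it is told that each marginal covariance is a rank-$k$ perturbation of the identity.*
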